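# DISTRIBUTED INFERENCE WITH ANY NUMBER OF FAULTY NODES: THE EXACT CONSTANT FOR THE CUMULATIVE KL DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a network that learns a regression or classification model while an unknown set of nodes, of any size, sends arbitrary messages. The honest nodes are strongly connected, their gradient noise is light-tailed, and their risks are smooth and strongly convex with a common minimizer in a known ball. We give a diffusion strategy in which each node sends one vector per iteration and learns its combination weights from its own data.

Suppose the non-cooperative estimates converge at the usual rate. Summed over $n$ iterations, the expected KL divergence of every honest node then exceeds that of the best fixed fusion of the honest estimates by at most $O(\sqrt{\log n\log\log n})$, against a main term of order $\log n$. The fusion has scalar weights when the risk is common to the nodes. A second version competes with matrix weights and allows different risks with Lipschitz Hessians. For well-specified models with independent, efficient local learners, it attains the Cramér–Rao constant of the pooled honest data. A two-node Gaussian example shows that no algorithm can give this guarantee, uniformly in the parameter, without summing over time.

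***Index Terms***— diffusion adaptation, combination weights, Byzantine nodes, Kullback-Leibler divergence, Cramér–Rao bound.

## 1. INTRODUCTION AND RELATED WORK

Many learning tasks over networks amount to fitting one parametric likelihood to data that arrive at separate nodes. The Kullback-Leibler (KL) divergence measures the quality of the fit, and a node that works alone reduces it at the rate $1/i$ after $i$ samples. Towfic, Chen, and Sayed [1, 2] showed that diffusion over $N$ nodes improves the rate to $1/(Ni)$, and they found the best combination weights. With those weights, the expected divergence at each node behaves like

$$\frac{1}{2i}\Big(\sum_{\ell=1}^N L_\ell^{-1}\Big)^{-1},\tag{1}$$

where $L_\ell/(2i)$ is what node $\ell$ would attain alone.

The rule that achieves (1) needs nodes that know their noise levels, report them truthfully, and follow the protocol over two-way links. A single misbehaving node can steer a linear scheme of this kind [3]. We ask how much of (1) survives when a node trusts nothing except its own data.

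In this work we show, under the assumptions of Section 2, that all of it survives once the divergence is summed over time. This sum is the excess log-loss of the node's successive predictions, and a rate $c/i$ corresponds to a sum $c\log n$. There are three main results.

- For a common risk, every strongly connected set of honest nodes attains its own constant (1), whatever the other nodes do. The cost per neighbor is linear in the dimension (Theorem 1, Corollary 1).
- For node-dependent risks, the honest nodes match every fixed matrix-weighted fusion of their non-cooperative estimates. This gives the Cramér–Rao constant when the model is well specified and those estimates are independent and efficient (Theorem 2, Corollary 3).
- The sum over time cannot be removed from the Cramér–Rao guarantee (Theorem 3).

The nodes need bounds on the curvature, the noise tails, and the norm of the parameter. They need no noise covariances, no knowledge of the graph, and no bound on the number of faulty nodes.

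When all nodes are honest, asymptotically efficient distributed estimators are known [4]. Robust aggregation rules limit the number or total weight of faulty neighbors [5, 6], and recent work tries to identify them statistically [7]. At a fixed horizon, even a minority of faulty nodes adds an unavoidable error term [8]. Among methods that tolerate a faulty majority, the closest to ours is [9]. It weighs neighbors by their loss on local data and guarantees performance no worse than that of non-cooperation. The server-based method of [10] matches the average over similar clients, up to the error in an auxiliary weight-fitting problem. A faulty majority is also allowed in the expert-advice problem of [11]. We know of no earlier method that attains the exact constant of a multi-hop honest network under arbitrary faults.

We borrow two ideas. The weight formula is a variant of the Squint rule of Koolen and van Erven [12]. The principle that agreement implies efficiency comes from Gaussian social learning [13], and it has versions based on regret and regression in [14, 15]. All agents follow the protocol in those three works. We show that the principle holds for the honest nodes alone, even if faulty nodes influence the point on which they agree.

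**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. For vector sequences and a horizon $n$, let

$$\langle x,y\rangle=\sum_{i=1}^n x_i^{\mathsf T}y_i,\qquad |x|^2=\langle x,x\rangle,\qquad |x|_B^2=\langle x,Bx\rangle,\qquad [x,y]=\sum_{i=1}^n x_iy_i^{\mathsf T}.$$

Note that $\|[x,y]\|\le|x|\,|y|$. The delayed sequence is $x^-_i=x_{i-1}$.

## 2. PROBLEM FORMULATION AND ASSUMPTIONS

The network is a directed graph, and $\mathcal N_k$ is the set of nodes that $k$ hears, including $k$ itself. At iteration $i$, node $k$ forms an estimate $w_{k,i}\in\mathbb R^M$ and transmits it. It then observes a sample $(h_{k,i},y_{k,i})$. Its risk $J_k(w)$ is the expected negative log-likelihood, possibly regularized, and the sample provides a stochastic gradient $\widehat\nabla J_k(\cdot)$. The (regularized) KL divergence of [1] is

$$\mathcal D_k(w)=J_k(w)-J_k(w^o).$$

Fix a set $S$ of $N$ nodes, called *honest*, that run the algorithm below. All other nodes are called *faulty*. Let $\mathcal H_{i-1}$ be the history of the whole network just before the $i$-th samples are drawn. The only restriction on faulty nodes is that the messages used at iteration $i$ are $\mathcal H_{i-1}$-measurable. Thus they may collude, know $w^o$ and all past honest data, and send different vectors to different neighbors. A missing message is read as zero.

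**Assumption 1 (Risks).** *The risks $J_k$, $k\in S$, share a minimizer $w^o$ with $\|w^o\|<b$. On the ball $\|w\|\le4b$ they are twice continuously differentiable, with $\lambda I\preceq\nabla^2J_k(w)\preceq\beta I$ for some $\lambda>0$.* ■

We write $\kappa=\beta/\lambda$ and $H_k=\nabla^2J_k(w^o)$.

**Assumption 2 (Gradient noise).** *For $k\in S$ and all $\mathcal H_{i-1}$-measurable $w,x$ with $\|w\|\le4b$ and $\nu\|x\|^2\le1$, the gradient at iteration $i$ satisfies*

$$\mathbb E\big\{\exp\big(x^{\mathsf T}(\widehat\nabla J_k(w)-\nabla J_k(w))\big)\,\big|\,\mathcal H_{i-1}\big\}\le\exp(\nu\|x\|^2/2).\qquad■$$

**Example 1.** Consider linear or logistic regression with sub-Gaussian features and noise. Each directional derivative of the loss is a product of two sub-Gaussian variables. Assumption 2 therefore holds with a value of $\nu$ that depends only on $b$ and the sub-Gaussian constants. ■

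**Assumption 3 (Connected honest nodes).** *The subgraph induced by $S$ is strongly connected, with diameter at most $r$, where $r\ge1$.* ■

Each honest node also keeps a *private estimate* $z_{k,i}$, such as its projected non-cooperative stochastic gradient iterate. We require only that $z_{k,i}$ be $\mathcal H_{i-1}$-measurable, with $\|z_{k,i}\|\le b$.

---

**Algorithm 1 (Self-validating diffusion at node $k$)**

Set $\eta=\lambda/(2\nu+100\beta^2b^2)$, $w_{k,0}=0$, and $R_j=V_j=0$ for $j=1,\dots,d_k$.

For $i=1,2,\dots$, form $d_k$ candidate vectors $u_{j,i}$ from one of the two lists below, and perform two steps.

*Aggregation.* With the weights normalized to sum to one, compute and transmit

$$w_{k,i}=\sum_j a_ju_{j,i},\qquad a_j\propto\int_0^1t\exp(tR_j-t^2V_j)\,dt.\tag{2}$$

*Validation.* Using the new sample, update

$$R_j\leftarrow R_j+\eta\,\widehat\nabla J_k(w_{k,i})^{\mathsf T}(w_{k,i}-u_{j,i}),\qquad V_j\leftarrow V_j+\tfrac{\eta\lambda}{4}\|w_{k,i}-u_{j,i}\|^2.$$

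---

The **basic list** consists of $z_{k,i}$ and the messages $w_{\ell,i-1}$, $\ell\in\mathcal N_k$, each projected onto the ball $\|w\|\le b$.

For the **extended list**, let $\rho_i=b\,i^{-2/5}$. Let $\psi_\ell$ be the projection of $w_{\ell,i-1}$ onto the ball of radius $\rho_i$ around $z_{k,i}$, and let $\psi_0=z_{k,i}$. The candidates are

$$\psi_k\pm E(\psi_\ell-\psi_k),\qquad \ell\in\mathcal N_k\cup\{0\},\tag{3}$$

where $E$ ranges over the $M^2$ matrices that have one entry equal to one and the others zero. These candidates include $\psi_k$, and they lie within $3\rho_i$ of $z_{k,i}$.

In both lists, $d_k\ge2$ and every candidate has norm at most $4b$. The integral in (2) can be expressed through the error function. An iteration costs $O(|\mathcal N_k|M)$ operations with the basic list. It costs $O(|\mathcal N_k|M^2)$ with the extended list, because each vector in (3) differs from $\psi_k$ in at most one coordinate.

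The algorithm does not refer to $S$, so the results hold for every set that satisfies the assumptions. In particular, groups of nodes with different minimizers can run it in the same network without a clustering step.

The last assumption is used only to evaluate constants.

**Assumption 4 (Regular private learners).** *The sequences $z_\ell$, $\ell\in S$, are independent and use no messages. Moreover, $\sqrt i\,(z_{\ell,i}-w^o)$ converges in distribution to $\mathcal N(0,\Sigma_\ell)$ with $\Sigma_\ell\succ0$, and $\mathbb E\|z_{\ell,i}-w^o\|^4=O(i^{-2})$.* ■

This is the usual behavior of stochastic approximation [16, 17]. For the step-size $\mu/i$ with $2\lambda\mu>1$, the limiting covariance solves

$$(\mu H_\ell-\tfrac12I)\Sigma_\ell+\Sigma_\ell(\mu H_\ell-\tfrac12I)=\mu^2R_{v,\ell},$$

where $R_{v,\ell}$ is the gradient noise covariance at $w^o$. In that case $\operatorname{Tr}(H_\ell\Sigma_\ell)$ is the quantity $L_\ell$ in (1), as given in [1, Eq. (23)].

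## 3. BEHAVIOR OF THE CUMULATIVE KL DIVERGENCE

Our remainder terms involve the function

$$\Omega(K,W)=\inf_{0<\gamma\le1}\Big\{\frac K\gamma\Big(1+\log\frac1\gamma\Big)+\gamma W\Big\}.$$

It is increasing, homogeneous of degree one, and concave, since it is an infimum of linear functions. It also satisfies

$$\max\{K,2\sqrt{KW}\}\le\Omega(K,W)\le K+3\sqrt{KW\log(3+W/K)}.\tag{4}$$

For the upper bound, take $\gamma^2=\min\{1,(K/W)\log(3+W/K)\}$.

We first record what validation guarantees at a single node. Let $d=\max_{k\in S}d_k$.

**Lemma 1 (Validation).** *Under Assumptions 1–2 there is a random variable $K\ge5/\eta$ such that, for every $\delta\in(0,1)$,*

$$\mathbb P\Big\{K>\frac5\eta\log\frac{2dN}{\delta}\Big\}\le\delta,\tag{5}$$

*and the following holds almost surely. For all $n$, all $k\in S$, every candidate sequence $u_j$ of node $k$, and all $\gamma\in(0,1]$,*

$$\langle\nabla J_k(w_k),w_k-u_j\rangle\le\frac{4K}{5\gamma}\Big(1+\log\frac1\gamma\Big)+\frac{\gamma\lambda}{3}|w_k-u_j|^2.\tag{6}$$

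*Proof.* Fix $k$ and an iteration $i$. Put $\xi_j=w_{k,i}-u_{j,i}$ and $s_j=\eta\nabla J_k(w_{k,i})^{\mathsf T}\xi_j$. Let $\Delta R_j$ and $\Delta V_j$ be the increments in the validation step. We have $\|\xi_j\|\le8b$ and $\|\nabla J_k(w_{k,i})\|\le5\beta b$. The choice of $\eta$ then gives

$$|s_j|\le\tfrac12,\qquad \nu\eta^2\|\xi_j\|^2\le1,\qquad s_j^2+\tfrac12\nu\eta^2\|\xi_j\|^2\le\Delta V_j.$$

Use Assumption 2 and the inequality $\exp(s-s^2)\le1+s$ for $s\ge-\frac12$. For $t\in[0,1]$,

$$\begin{aligned}\mathbb E\{\exp(t\Delta R_j-t^2\Delta V_j)\mid\mathcal H_{i-1}\}&\le1+ts_j,\\ \mathbb E\{\exp(t(s_j-\Delta R_j)-t^2\Delta V_j)\mid\mathcal H_{i-1}\}&\le1.\end{aligned}$$

Let $\bar R_j$ be the running sum of the $s_j$, and consider

$$Z=\sum_j\int_0^1\Big(\exp(tR_j-t^2V_j)+\exp\big(t(\bar R_j-R_j)-t^2V_j\big)\Big)dt.$$

The conditional expected increment of $Z$ is at most a positive multiple of $\sum_ja_js_j$. This sum is zero by (2). Hence $Z$ is a nonnegative supermartingale with initial value $2d_k$. By Ville's maximal inequality, the variable $\zeta_k=\log(\sup_i Z_i/(2d_k))\ge0$ satisfies $\mathbb P\{\zeta_k>s\}\le\exp(-s)$.

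Restrict one integral to $[0,\gamma]$ and apply Jensen's inequality. This gives $\gamma\exp(\gamma R_j/2-\gamma^2V_j/3)\le2d\exp(\zeta_k)$, that is,

$$R_j\le\frac2\gamma\Big(\zeta_k+\log\frac{2d}\gamma\Big)+\frac23\gamma V_j.$$

The same bound holds for $\bar R_j-R_j$. Add the two bounds and divide by $\eta$. Since $\log2d>1$, we obtain (6) with $K=(5/\eta)(\log2d+\max_{k\in S}\zeta_k)$. A union bound gives (5). ■

By (5), $\mathbb EK\le(5/\eta)(1+\log2dN)$ for every behavior of the faulty nodes. Theorems 1 and 2 are deterministic consequences of (6).

### 3.1. A common risk

As in [1], suppose first that the honest nodes share one risk $J$, with divergence $\mathcal D$ and Hessian $H$ at $w^o$. Their noise levels may differ.

**Theorem 1 (Scalar fusion).** *Let Assumptions 1–3 hold with a common risk, and use the basic list. For a probability vector $p$ on $S$, put $\bar z=\sum_\ell p_\ell z_\ell$ and $W=\sum_\ell p_\ell|z_\ell-\bar z|^2$. Almost surely, for all $n$, all $p$, and all $k\in S$,*

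$$\sum_{i=1}^n\mathcal D(w_{k,i})\le\sum_{i=1}^n\mathcal D(\bar z_i)+5\kappa r\,\Omega(K,\lambda W).\tag{7}$$

*Proof.* Write $F(x)=\sum_{i\le n}\mathcal D(x_i)$.

*Agreement.* Honest messages have norm at most $b$, so the projection does not alter them. Also, $\mathcal D(0)\le\beta b^2/2\le K/5$, so $F(w_\ell^-)\le F(w_\ell)+K/5$. For $\ell\in\mathcal N_k\cap S$, apply (6) with $\gamma=1$ to the candidate $w_\ell^-$. Strong convexity gives

$$F(w_k)+\frac\lambda6|w_k-w_\ell^-|^2\le F(w_\ell)+K.\tag{8}$$

The case $\ell=k$ shows that $|w_k-w_k^-|^2\le6K/\lambda$.

Now take any $k,\ell\in S$. Summing (8) along a shortest path in $S$ from $\ell$ to $k$ gives $F(w_k)\le F(w_\ell)+rK$. If we also sum along a shortest path back, the values of $F$ cancel. The squared differences in (8) along the two paths therefore total at most $12rK/\lambda$. By the triangle and Cauchy–Schwarz inequalities,

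$$|w_k-w_\ell|\le r\sqrt{12K/\lambda}+r\sqrt{6K/\lambda}\le6r\sqrt{K/\lambda}.\tag{9}$$

*Accuracy.* For each $\ell\in S$, strong convexity gives

$$\langle\nabla J(w_\ell),w_\ell-z_\ell\rangle\ge F(w_\ell)-F(\bar z)+\frac\lambda2|w_\ell-\bar z|^2-\langle\nabla J(w_\ell),z_\ell-\bar z\rangle.$$

Bound the left side by (6), and use $|w_\ell-z_\ell|^2\le\frac32|w_\ell-\bar z|^2+3|z_\ell-\bar z|^2$. The terms in $|w_\ell-\bar z|^2$ can then be dropped. Averaging with the weights $p_\ell$ and optimizing over $\gamma$ yields

$$\sum_\ell p_\ell F(w_\ell)-F(\bar z)\le\sum_\ell p_\ell\langle\nabla J(w_\ell),z_\ell-\bar z\rangle+\Omega(K,\lambda W).$$

Since $\sum_\ell p_\ell(z_\ell-\bar z)=0$, we may replace $\nabla J(w_\ell)$ on the right by $\nabla J(w_\ell)-\nabla J(w_k)$. By (9), the resulting sum is at most $6\beta r\sqrt{KW/\lambda}$. Hence

$$F(w_k)-F(\bar z)\le rK+6\kappa r\sqrt{K\lambda W}+\Omega(K,\lambda W),\tag{10}$$

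and (4) gives (7). ■

The weights $p$ appear only in the analysis, and no node has to compute them. Combined with (5), the theorem is a high-probability bound for all horizons at once. The bound on $K$ has no explicit dependence on $M$, and faulty neighbors enter it only through $\log d$.

**Corollary 1 (Harmonic-mean law).** *Suppose Assumption 4 also holds, and let $L_\ell=\operatorname{Tr}(H\Sigma_\ell)$. For every $k\in S$, uniformly over the behavior of the faulty nodes,*

$$\sum_{i=1}^n\mathbb E\,\mathcal D(w_{k,i})\le\frac{1+o(1)}{2}\Big(\sum_{\ell\in S}L_\ell^{-1}\Big)^{-1}\log n.$$

*Proof.* Take $p_\ell\propto1/L_\ell$. Convergence in distribution and the fourth-moment bound give $i\,\mathbb E\mathcal D(\bar z_i)\to\frac12\sum_\ell p_\ell^2L_\ell$, which is the stated constant. They also give $\mathbb EW=O(\log n)$. By concavity and (4), $\mathbb E\,\Omega(K,\lambda W)=O(\sqrt{\log n\log\log n})$. ■

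The argument also covers a drifting parameter. There the time average is the usual measure of steady-state performance.

**Corollary 2 (Tracking).** *In the setting of Theorem 1, let the divergence at iteration $i$ be $\mathcal D^{(i)}(w)=G(w-w_i^o)$. Assume that $G$ is $\lambda$-strongly convex and $\beta$-smooth on $\mathbb R^M$, with minimum $G(0)=0$. Assume that $w_i^o$ is $\mathcal H_{i-1}$-measurable, $\|w_i^o\|\le b$, and $\frac\beta2\|w_i^o-w_{i-1}^o\|^2\le q$. Suppose that, almost surely, each private learner in $S$ has long-run average divergence at most $f$, where $f\ge q>0$. Then, almost surely, for all $p$ and $k\in S$,*

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\big(\mathcal D^{(i)}(w_{k,i})-\mathcal D^{(i)}(\bar z_i)\big)\le18\kappa r\,f\,(q/f)^{1/4}.$$

*Proof.* The proof of Lemma 1 applies unchanged to a risk that varies with $i$. Define $F$ with $\mathcal D^{(i)}$ in place of $\mathcal D$. Since $\|\nabla G\|^2\le2\beta G$, the function $\sqrt G$ is $\sqrt{\beta/2}$-Lipschitz. Hence

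$$F(w_\ell^-)\le F(w_\ell)+K/5+nq+2\sqrt{nqF(w_\ell)}.$$

Applying (6) to $z_\ell$ gives $F(w_\ell)\le F(z_\ell)+K$. So (8) holds with $K$ replaced by some $K'$ satisfying $\limsup K'/n\le3\sqrt{qf}$. Then (10) holds with $K'$ in the first two terms on its right side. Finally, $\lambda W\le2\max_\ell F(z_\ell)$, so $\Omega(K,\lambda W)=o(n)$. The claim follows because $3+6\sqrt6<18$. ■

### 3.2. Node-dependent risks

Scalar weights are not optimal when nodes are accurate in different directions. Moreover, (8) is no longer available when each node measures error with its own risk. The extended list handles both difficulties. It makes a whole matrix of correlations nearly vanish, and the local Hessian can be cancelled from that matrix.

Define $e_k=w_k-w^o$ and $v_\ell=z_\ell-w^o$, together with

$$\widetilde W=\sum_{\ell\in S}|v_\ell|^2,\qquad \widetilde K=K+\sum_{\ell\in S}\sum_{i=1}^ni^{4/5}\|v_{\ell,i}\|^4.$$

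**Theorem 2 (Matrix fusion).** *Let Assumptions 1–3 hold, let the Hessians be Lipschitz on $\|w\|\le4b$, and use the extended list. Let $P_\ell$, $\ell\in S$, be any matrices that sum to $I$, and put $\bar v=\sum_\ell P_\ell v_\ell$. Almost surely, for all $n$ and $k\in S$,*

$$\big\|[\bar v,\bar v]-[e_k,e_k]-[\bar v-e_k,\bar v-e_k]\big\|\le C\,\Omega(\widetilde K,\widetilde W),\tag{11}$$

*and*

$$\sum_{i=1}^n\mathcal D_k(w_{k,i})\le\tfrac12|\bar v|_{H_k}^2+C\,\Omega(\widetilde K,\widetilde W).\tag{12}$$

*The constant $C$ depends only on $M,N,\lambda,\beta,b$, the Lipschitz constant, and $\max_\ell\|P_\ell\|$.*

Relation (11) describes what the faulty nodes can do. Up to the remainder, any squared displacement of $w_k$ from the fused estimate is matched by an equal reduction in its squared error.

*Proof.* The value of $C$ may change from line to line. Since $K\ge500\beta b^2$, constants are bounded by $C\widetilde K$. At node $k$, write $f_{\ell k}=\psi_\ell-w^o$. Thus $f_{0k}=v_k$. We abbreviate $f_{kk}$ to $x_k$.

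*Step 1: Linearization.* We have $\|e_{k,i}\|\le3\rho_i+\|v_{k,i}\|$, and every candidate is within $6\rho_i$ of $w_{k,i}$. Replacing $\nabla J_k(w_k)$ by $H_ke_k$ therefore changes the left side of (6) by at most

$$C\sum_i\rho_i\big(\rho_i^2+\|v_{k,i}\|^2\big)\le C\widetilde K.$$

Here we used $\sum_i\rho_i^3<\infty$ and $2\rho\|v\|^2\le\rho^4+\|v\|^4/\rho^2$. So for each candidate, written as $w^o+f$, and each $\gamma\in(0,1]$,

$$\langle H_ke_k,e_k-f\rangle\le\frac{C\widetilde K}\gamma\Big(1+\log\frac1\gamma\Big)+\frac{\gamma\lambda}3|e_k-f|^2.\tag{13}$$

*Step 2: Effect of the projection.* We claim that, for $\ell\in\mathcal N_k\cap S$ and every symmetric $B$ with $\frac\lambda2I\preceq B\preceq2\beta I$,

$$|f_{\ell k}|_B^2+\frac\lambda4|e_\ell^--f_{\ell k}|^2\le|e_\ell|_B^2+C\widetilde K.\tag{14}$$

Fix an iteration, and let $e,f,v,\rho$ denote the values of $e_\ell^-,f_{\ell k},v_k,\rho_i$. Then $e-f=s(f-v)$ for some $s\ge0$, and we can take $s=0$ unless $\|f-v\|=\rho$.

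Suppose first that $\|v\|\le\rho/(4\kappa)$. Then

$$f^{\mathsf T}B(e-f)\ge s\big(\tfrac\lambda2\rho^2-2\beta\rho\|v\|\big)\ge0,$$

so $f^{\mathsf T}Bf+\frac\lambda2\|e-f\|^2\le e^{\mathsf T}Be$.

Otherwise, $\|f\|^2\le C\|v\|^2\le C\|v\|^4/\rho^2$. Using $\|e-f\|^2\le2\|e\|^2+2\|f\|^2$, we get

$$f^{\mathsf T}Bf+\tfrac\lambda4\|e-f\|^2\le e^{\mathsf T}Be+C\|v\|^4/\rho^2.$$

Sum over $i$ and use $|e_\ell^-|_B^2\le|e_\ell|_B^2+2\beta b^2$. This proves (14).

*Step 3: The sequences $e_k$, $e_k^-$, and $x_k$ are close.* Apply (13) with $f=x_k$ and $\gamma=1$, and use the identity

$$2\langle H_ke_k,e_k-x_k\rangle=|e_k|_{H_k}^2-|x_k|_{H_k}^2+|e_k-x_k|_{H_k}^2.\tag{15}$$

This gives

$$|e_k|_{H_k}^2+\tfrac\lambda3|e_k-x_k|^2\le|x_k|_{H_k}^2+C\widetilde K.$$

Combine this with (14) for $\ell=k$ and $B=H_k$. We obtain

$$|e_k-x_k|^2+|e_k^--x_k|^2+\big||e_k|_{H_k}^2-|x_k|_{H_k}^2\big|\le C\widetilde K.\tag{16}$$

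Next use (14) with $\ell=k$ and $B=H_k\pm\frac\lambda2B'$, where $B'$ is any symmetric matrix with $\|B'\|\le1$. Together with (16), this gives

$$\|[e_k,e_k]-[x_k,x_k]\|\le C\widetilde K.\tag{17}$$

*Step 4: Orthogonality.* Let $\ell\in\mathcal N_k\cup\{0\}$ and $\phi=f_{\ell k}-x_k$. By (15) and (16), $\langle H_ke_k,e_k-x_k\rangle\ge-C\widetilde K$. Apply (13) to the two candidates with $f=x_k\pm E\phi$, for which $|e_k-f|^2\le C\widetilde K+2|\phi|^2$. Optimizing over $\gamma$ gives

$$|\langle H_ke_k,E\phi\rangle|\le C\,\Omega(\widetilde K,|\phi|^2).$$

As $E$ varies, these inner products are the entries of $H_k[e_k,\phi]$. Since $H_k\succeq\lambda I$, a bound of the same form holds for $\|[e_k,\phi]\|$. By (16) and (4), we may replace $e_k$ by $x_k$. Therefore

$$\|[x_k,\phi]\|\le C\,\Omega(\widetilde K,|\phi|^2).\tag{18}$$

Taking $\gamma$ to be a sufficiently small constant in the definition of $\Omega$ gives $2|\langle x_k,\phi\rangle|\le C\widetilde K+\frac12|\phi|^2$. Expanding $|f_{\ell k}|^2=|x_k+\phi|^2$, we conclude that

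$$|x_k|^2+\tfrac12|f_{\ell k}-x_k|^2\le|f_{\ell k}|^2+C\widetilde K.\tag{19}$$

This inequality uses the same norm at every node.

*Step 5: Agreement.* For a link from $\ell$ to $k$ inside $S$, combine (19), (14) with $B=\lambda I$, and (17) at node $\ell$:

$$|x_k|^2+\tfrac12|f_{\ell k}-x_k|^2+\tfrac14|e_\ell^--f_{\ell k}|^2\le|x_\ell|^2+C\widetilde K.$$

Every such link lies on a directed cycle in $S$ of length at most $N$. Summing around the cycle shows that both squared differences are at most $C\widetilde K$. Now (16) at node $\ell$ gives

$$|x_k-x_\ell|^2\le C\widetilde K.\tag{20}$$

By Assumption 3, this extends from links to all pairs $k,\ell\in S$.

*Step 6: Accuracy.* Apply (19) at node $\ell$ to its private error $f_{0\ell}=v_\ell$. It shows that $|x_\ell|^2$ and $|v_\ell-x_\ell|^2$ are at most $C(\widetilde W+\widetilde K)$. Hence, by (18),

$$\|[x_\ell,v_\ell-x_\ell]\|\le C\,\Omega(\widetilde K,\widetilde W).$$

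By (20) and (16), $|x_\ell-e_k|^2\le C\widetilde K$. Replacing $x_\ell$ by $e_k$ in both arguments thus changes this matrix by at most $C(\widetilde K(\widetilde W+\widetilde K))^{1/2}$ in norm. By (4), this is at most $C\,\Omega(\widetilde K,\widetilde W)$. Multiply on the right by $P_\ell^{\mathsf T}$ and sum over $\ell$ to get

$$\|[e_k,\bar v-e_k]\|\le C\,\Omega(\widetilde K,\widetilde W).$$

The matrix in (11) equals $[e_k,\bar v-e_k]$ plus its transpose, so (11) follows.

Finally, $\mathcal D_k(w_{k,i})\le\frac12e_{k,i}^{\mathsf T}H_ke_{k,i}+C\|e_{k,i}\|^3$. Since $\|v\|^3\le\rho^3+\|v\|^4/\rho$, the cubic terms sum to at most $C\widetilde K$. Then (12) follows from (11), because $[\bar v-e_k,\bar v-e_k]\succeq0$. ■

**Corollary 3 (Cramér–Rao constant).** *Suppose Assumption 4 also holds, and let $\Sigma=(\sum_{\ell\in S}\Sigma_\ell^{-1})^{-1}$. For every $k\in S$, uniformly over the behavior of the faulty nodes,*

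$$\mathbb E[e_k,e_k]\preceq(\Sigma+o(1)I)\log n,\qquad \sum_{i=1}^n\mathbb E\,\mathcal D_k(w_{k,i})\le\big(\tfrac12\operatorname{Tr}(H_k\Sigma)+o(1)\big)\log n.\tag{21}$$

*Suppose further that the model is well specified and unregularized, so that $H_\ell$ is the Fisher information of node $\ell$. If the private learners are efficient, meaning $\Sigma_\ell=H_\ell^{-1}$, then $\Sigma$ is the inverse of the pooled Fisher information $H_S=\sum_{\ell\in S}H_\ell$.*

*Proof.* Take $P_\ell=\Sigma\Sigma_\ell^{-1}$. As in Corollary 1, $i\,\mathbb E\{\bar v_i\bar v_i^{\mathsf T}\}\to\Sigma$ and $\mathbb E\widetilde W=O(\log n)$. Also, $\mathbb E\widetilde K=O(1)$, because $\sum_i i^{4/5-2}<\infty$. By concavity, the expected remainders in (11) and (12) are $O(\sqrt{\log n\log\log n})$. ■

In the efficient case, the KL constants in (21) add up over $S$ to $M/2$. To first order, the honest nodes together incur no more excess log-loss than one efficient learner working alone.

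The improvement over (1) can be arbitrarily large, even without faults. Take two nodes with $H_1=H_2=I$, $\Sigma_1=\operatorname{diag}(1,\epsilon)$, and $\Sigma_2=\operatorname{diag}(\epsilon,1)$. The constant in (1) is $(1+\epsilon)/4$, while the constant in (21) is $\epsilon/(1+\epsilon)$.

## 4. LIMITS OF PERFORMANCE

We first note that the matrix $H_S^{-1}$ cannot be improved. Let the links be two-way, let $S$ be a full connected component of protocol-following nodes, and let its faulty neighbors stay silent. The estimates in $S$ then depend only on the data in $S$.

Draw $w^o$ from a smooth, compactly supported prior $\pi$ with finite information matrix $I_\pi$. In a regular model with independent samples, the van Trees inequality [18] states that every estimate $\hat w$ based on $i$ samples per node satisfies

$$\mathbb E\{(\hat w-w^o)(\hat w-w^o)^{\mathsf T}\}\succeq(i\,\mathbb E_\pi H_S+I_\pi)^{-1}.$$

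Summing over $i$ gives $(\mathbb E_\pi H_S)^{-1}\log n-O(1)$. Concentrating the prior near a point shows that the error matrix in (21) is locally minimax in the efficient case.

We next show that the sum over time is needed. Consider two linked nodes that observe independent samples from $\mathcal N(w^o,I_M)$, so that $\mathcal D(w)=\frac12\|w-w^o\|^2$. Let $\hat w_n$ be the estimate of the honest node 1 after $n$ samples, under any algorithm, and define

$$\mathcal R=\limsup_{n\to\infty}\ n\sup_{\|w^o\|<b}\mathbb E\|\hat w_n-w^o\|^2.$$

The Cramér–Rao value of $\mathcal R$ is $M/2$ when node 2 is honest, and $M$ when node 1 must rely on its own data.

**Theorem 3 (No per-iteration analogue).** *If an algorithm has $\mathcal R\le M/2$ when node 2 is honest, then there is a faulty behavior of node 2 for which $\mathcal R=\infty$.*

*Proof.* Draw $w^o$ from a prior $\pi$ as above, supported in $\|w^o\|<b$. Let $m_n$ be the mean of the $2n$ samples fed to the algorithm. When both nodes are honest, integration by parts in $w^o$ gives

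$$\mathbb E\big\{(\hat w_n-w^o)^{\mathsf T}\big(2n(m_n-w^o)+\nabla\log\pi(w^o)\big)\big\}=M.$$

The term involving $\pi$ is $O(n^{-1/2})$ by Cauchy–Schwarz. Therefore

$$n\,\mathbb E\|\hat w_n-m_n\|^2=n\,\mathbb E\|\hat w_n-w^o\|^2+M/2-M+o(1)\to0.$$

Let $A_n$ be the event $\sqrt n\|\hat w_n-m_n\|>1$. Put $n_0=0$. Choose positive integers $n_j\ge2n_{j-1}$ so large that $\mathbb P\{A_{n_j}\}\le\exp(-j^3)/16$ under honest behavior.

The faulty node runs the prescribed algorithm on altered data. For $n_{j-1}<i\le n_j$, it adds $j/\sqrt{n_j}$ to the first coordinate of its $i$-th sample. Up to time $n_j$, the likelihood ratio of the altered law to the honest law has second moment at most $\exp(\sum_{l\le j}l^2)\le\exp(j^3)$. By Cauchy–Schwarz, $A_{n_j}$ has probability at most $1/4$ under the attack.

Under the attack, the first coordinate of $\sqrt{n_j}(m_{n_j}-w^o)$ is Gaussian with mean at least $j/4$. Hence $\sqrt{n_j}\|\hat w_{n_j}-w^o\|\ge j/4-1$ with probability at least $\frac12-\frac14$. The normalized risk averaged over $\pi$ is thus unbounded, and so $\mathcal R=\infty$. ■

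We conclude that faulty nodes can spoil an efficient estimator at selected instants, but under our assumptions they cannot raise the leading constant of the cumulative divergence of Algorithm 1. We do not claim that the remainder $\sqrt{\log n\log\log n}$ is optimal. It shrinks slowly relative to the main term, and in Theorem 2 its constant depends on the dimension.
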